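# Exponential stability with sharp gains in dual MPC for quasi-Linear Parameter Varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the stability theorem of Mulagaleti and Bemporad for dual Model Predictive Control (MPC) of quasi-Linear Parameter Varying (qLPV) systems. We show that their closed loop can stall outside the optimal robust control invariant (RCI) set, and we modify the controller to prevent this without changing that set. We assume a positive exploration budget, bounded references, and parameter estimates in a compact set on which the RCI conditions hold with a margin. The estimator may either obey the original constraint or make any correction within a fixed radius. The state estimate is then exponentially input-to-state stable with respect to the optimal RCI set, at a rate independent of the horizon. The gain is of square-root order in the parameter increments, which is sharp, and is linear under the Linear Independence Constraint Qualification (LICQ). Under the original estimator constraint and a constant reference, the squared distances to the optimal RCI set are summable, however the parameters vary.

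## 1 Introduction

An MPC scheme whose model is learned in closed loop must excite the plant and remain stable while the model changes. Dual MPC addresses both requirements [2]. Tracking problems add a further difficulty, since the best reachable operating region depends on the model and moves with every update.

Mulagaleti and Bemporad [1] treat this problem for qLPV models by coupling a constrained estimator with a tube-based MPC (TMPC) built on configuration-constrained polytopes [3]. Their main theorem states that the optimal cost minus the optimal RCI cost, denoted by $\mathcal L$, is an input-to-state stability (ISS) Lyapunov function for the optimal RCI set. For a constant reference and under LICQ, the proof gives

$$\mathcal L_{t+1}-\mathcal L_t\le-\|m_0\|_Q^2+L_r\|\hat\theta_{t+1}-\hat\theta_t\|,\tag{1}$$

where $\hat\theta_t$ is the parameter estimate. However, $m_0$ is the offset of the tube from an *artificial* RCI set, and it can vanish outside the optimal one. Moreover, the estimator constraint can exclude the true parameter for all time.

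Other convergence results for configuration-constrained TMPC are stated for a fixed uncertain model [4–6]. Adaptive tubes with set-membership estimation give robust exponential stability for linear plants [7]. The closest quantitative result is that of Köhler [8, Theorem 3], who proves exponential decrease up to squared parameter increments and prediction errors for certainty-equivalent tracking MPC. That result covers more general dynamics and, for stable plants, large disturbances. It requires a reachable setpoint that is Lipschitz in the parameters, and uses soft state constraints. For unstable plants, [8] keeps the steady-state inputs away from their bounds, as is customary [9]. In our setting the target is a set, it may touch the constraints, and it need not be Lipschitz in the parameters.

**Contribution.** We relax the initial constraint of the TMPC problem in [1], and steer the resulting offset with an arbitrarily small share of the exploration budget. Under Assumption 1 below, and for the estimator updates described in Section 4.3, we obtain the following.

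- The closed loop is recursively feasible and exponentially ISS, also for varying references. Small parameter increments enter the bound only through the displacement of the optimal RCI set (Theorem 1).
- Without LICQ, the term $-\|m_0\|_Q^2$ in (1) becomes $-(1-\rho)\mathcal L_t$ with $\rho<1$. With LICQ, the parameter increment is also squared. Under the estimator constraint of [1] and a constant reference, $\mathcal L_t\to0$ even if the increments do not vanish (Corollary 1).
- If the plant belongs to the model class, a sufficiently accurate estimator needs no time-varying constraint, and convergence extends to the plant (Corollary 2).

Section 5 shows that the scheme of [1] can stall with an exact model satisfying LICQ, and that no controller accepting the full exploration signal can improve our square-root gain in general.

Penalizing a relaxed initial state with a Lyapunov function is due to Köhler and Zeilinger [10]; see also [11]. Moving an artificial reference towards the optimal one by convexity follows [9], and obtaining Lyapunov norms from contractive polytopes is classical [12]. Here the norm is generated inside the TMPC problem, for the current model, from the RCI conditions themselves.

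**Notation.** We write $\mathbb I_n^m=\{n,\dots,m\}$, $\Delta_n$ for the unit simplex, $\mathrm{CH}$ for the convex hull and $\oplus$ for the Minkowski sum. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is a vector of ones. Vector inequalities, $|a|$ and $[a]_+=\max\{a,0\}$ are componentwise.

## 2 Problem Setup

As in [1], we consider an unknown plant

$$\mathbf z^+=\mathbf f(\mathbf z,u),\qquad y=\mathbf g(\mathbf z),$$

with $\mathbf f(0,0)=0$ and $\mathbf g(0)=0$, of which only $y$ is measured. The input set is $\mathbb U=\{u:|u|\le\epsilon^u\}$ with $\epsilon^u>0$, and the output set $\mathbb Y$ is closed and convex. Whenever we refer to LICQ or to a quadratic program (QP), $\mathbb Y$ is understood to be polyhedral. The task is to track a reference $y^{\mathrm r}_t$ while identifying a model.

## 3 Modelling

The model is

$$x^+=f(x,u,\theta):=\sum_{i=1}^{n_p}p_i(x,u)(A_ix+B_iu),\qquad \hat y=Cx,\tag{2}$$

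where $p(x,u)\in\Delta_{n_p}$ is the softmax of a continuously differentiable neural network. The vector $\theta$ collects the entries of $(A_i,B_i)$ and the network weights.

### 3.1 Combined state and parameter estimation

An estimator, such as an Extended Kalman Filter (EKF), computes $\hat\zeta_t=(\hat x_t,\hat\theta_t)$ from input-output data. We do not prescribe its form. We denote its state correction and the change in the problem data by

$$n_t:=\|\hat x_{t+1}-f(\hat x_t,u_t,\hat\theta_t)\|,\qquad \delta_t:=\|\hat\theta_{t+1}-\hat\theta_t\|+\|y^{\mathrm r}_{t+1}-y^{\mathrm r}_t\|.$$

As in [1], the stability theorem concerns $\hat x_t$. We return to the plant in Section 4.5.

## 4 Dual MPC

### 4.1 Tube-based MPC

We first recall the scheme of [1]. It splits the input into a tracking part in $(1-\beta)\mathbb U$ and an exploring part $u^{\mathrm p}\in\beta\mathbb U$. Tube sections are polytopes $X(z,s)=\{x:F(x-z)\le s\}$ with $F\in\mathbb R^{\mathsf f\times n_x}$. A cone $\mathcal E=\{s:s\ge0,\ Es\le0\}$ and matrices $V_j$ are given [3] such that

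$$s\in\mathcal E\ \Rightarrow\ X(z,s)=\mathrm{CH}\{z+V_js,\ j\in\mathbb I_1^{\mathsf v}\}.$$

Let $\kappa_0:=\max_j\|V_j\|$. Using the same convex weights in two such polytopes gives

$$\mathrm{dist}(x,X(z',s'))\le\|z-z'\|+\kappa_0\|s-s'\|\qquad\forall x\in X(z,s).\tag{3}$$

For vertex inputs $c=(c_1,\dots,c_{\mathsf v})$, define

$$g_{ij}(z,v,s,c;\theta):=F\big(A_i(z+V_js)+B_i(v+c_j)-z\big),\qquad d(\theta):=\max_i\beta|FB_i|\epsilon^u .$$

The RCI conditions on $\mathbf x^{\mathrm r}=(z^{\mathrm s},v^{\mathrm s},s,c,q)$ are, for all $(i,j)$,

$$g_{ij}(z^{\mathrm s},v^{\mathrm s},s,c;\theta)+d(\theta)+q\le s,\tag{4a}$$

$$C(z^{\mathrm s}+V_js)\in\mathbb Y,\quad v^{\mathrm s}+c_j\in(1-\beta)\mathbb U,\quad s\in\mathcal E,\quad q\ge0.\tag{4b}$$

With $\ell(\mathbf x^{\mathrm r},y^{\mathrm r})=\mathsf v\|y^{\mathrm r}-Cz^{\mathrm s}\|_{Q_1}^2+\|\mathbf x^{\mathrm r}\|_{Q_2}^2$ and $Q_1,Q_2\succ0$, the optimal RCI cost is

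$$r(\theta,y^{\mathrm r}):=\min_{\mathbf x^{\mathrm r}}\ \ell(\mathbf x^{\mathrm r},y^{\mathrm r})\quad\text{s.t. (4)}.\tag{5}$$

The unique optimizer $\mathbf x^{\mathrm r}_{\mathrm o}$ defines the optimal RCI set $X_{\mathrm o}(\theta,y^{\mathrm r}):=X(z^{\mathrm s}_{\mathrm o},s_{\mathrm o})$.

Fix $N\ge1$ and $\gamma\in(0,1)$. We call $\mathbf x=(z_0,v_0,\dots,z_N,v_N,\mathbf x^{\mathrm r})$ a *plan*. We write $m_k=(z_k-z^{\mathrm s},v_k-v^{\mathrm s})$ and define $(z_{N+1},v_{N+1})$ by $m_{N+1}=\gamma m_N$. The plan is *constant* if all $m_k$ vanish. Its *shift* is $\mathbf x^+=(z_1,v_1,\dots,z_{N+1},v_{N+1},\mathbf x^{\mathrm r})$. The tube conditions are, for all $(i,j)$ and $k\in\mathbb I_0^N$,

$$F\big([A_i\ B_i]m_k-(z_{k+1}-z^{\mathrm s})\big)\le q,\tag{6a}$$

$$C(z_k+V_js)\in\mathbb Y,\qquad v_k+c_j\in(1-\beta)\mathbb U.\tag{6b}$$

Given $Q\succ0$ and $P\succeq Q/(1-\gamma^2)$, the controller of [1] solves

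$$\min_{\mathbf x}\ J(\mathbf x,y^{\mathrm r}):=\sum_{k=0}^{N-1}\|m_k\|_Q^2+\|m_N\|_P^2+\ell(\mathbf x^{\mathrm r},y^{\mathrm r})\quad\text{s.t. (4), (6)},\ \hat x\in X(z_0,s),\tag{7}$$

and interpolates the vertex inputs.

Given the optimal plan $\mathbf x_t^*$, the estimator is confined to the set $\Theta_t$ of pairs $(x,\theta)$ for which:

- $x\in X(z_1^*,s^*)$;
- $d(\theta)\le d(\hat\theta_t)$;
- $\mathbf x_t^{*+}$ satisfies (4a) and (6a) at $\theta$, with $d(\hat\theta_t)$ in place of $d(\theta)$.

**Remark 1.** In [1], the constraints on the state in (7) and $\Theta_t$ are printed with $q$ in place of $s$. We use $s$, as the control law and the feasibility proof there do.

**Remark 2.** The sets $\Theta_t$ force $d(\hat\theta_t)\le d(\hat\theta_0)$. Suppose that the initial input matrices are $1-\epsilon$ times the true ones, which are not all zero, and that $\beta>0$. Then $\hat\theta_t$ stays bounded away from the true parameter, however small $\epsilon>0$ is.

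### 4.2 Configuration-constrained TMPC with a relaxed initial state

The following assumption is in force for the rest of Section 4.

**Assumption 1.** We have $\beta\in(0,1)$, and there are compact sets $\mathcal P,\mathcal Y$ with $\hat\theta_t\in\mathcal P$ and $y_t^{\mathrm r}\in\mathcal Y$ for all $t$. For every $\theta\in\mathcal P$, (4) has a solution with $q>0$.

The last condition follows from LICQ in (5), which provides a direction making all active inequalities strict.

A solution with $q\ge3\sigma\mathbf 1$ remains a solution for nearby $\theta$ once $q$ is reduced to $2\sigma\mathbf 1$. A finite cover of $\mathcal P$ therefore gives $\sigma,R_0>0$ and, for every $\theta\in\mathcal P$, a solution $(\bar z,\bar v,\bar s,\bar c,\sigma\mathbf 1)$ of (4) with $\infty$-norm at most $R_0$ and slack at least $\sigma$ in (4a). The associated constant plan $\bar{\mathbf x}(\theta)$ also has slack $\sigma$ in (6a).

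Comparing costs with these solutions shows that $\mathbf x^{\mathrm r}_{\mathrm o}$ is bounded on $\mathcal P\times\mathcal Y$. Fix any $R\ge R_0$ that bounds $\|\mathbf x^{\mathrm r}_{\mathrm o}\|_\infty$ there, and define the compact convex set

$$\mathbb X(\theta):=\{\mathbf x:\ \text{(4), (6)},\ \|\mathbf x\|_\infty\le R\}.$$

Our constants may depend on $R$.

We build a Lyapunov norm from a homogeneous copy of (4a). With $\lambda:=1-\sigma/(2R_0)\in[\frac12,1)$ and $h=(\tilde z,\tilde v,\tilde s,\tilde c)$, let

$$\mathcal K(\theta):=\{h:\ \tilde s\in\mathcal E,\ g_{ij}(h;\theta)\le\lambda\tilde s\ \ \forall(i,j)\},\qquad H(h):=\{a-b:\ Fa\le\tilde s,\ Fb\le\tilde s\},$$

$$\|e\|_\theta:=\min\{\|h\|_\infty:\ h\in\mathcal K(\theta),\ e\in H(h)\}.$$

If $h\in\mathcal K(\theta)$ and $e\in H(h)$, then $e=\sum_j(\pi_j^a-\pi_j^b)V_j\tilde s$ for some $\pi^a,\pi^b\in\Delta_{\mathsf v}$. We associate with $e$ the input

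$$u^{\mathrm e}:=\sum_j(\pi^a_j-\pi^b_j)\tilde c_j.\tag{8}$$

**Proposition 1.** *There are $\kappa_1,\kappa_2,\kappa_3>0$ such that, for all $\theta,\theta'\in\mathcal P$:*

*(a) $\|\cdot\|_\theta$ is a norm, and $\kappa_1\|e\|\le\|e\|_\theta\le\kappa_2\|e\|$.*

*(b) $\|e\|_{\theta'}\le(1+\kappa_3\|\theta'-\theta\|)\|e\|_\theta$.*

*(c) The input (8) satisfies $\|u^{\mathrm e}\|_\infty\le2\|h\|_\infty$ and $A_ie+B_iu^{\mathrm e}\in H(\lambda h)$ for all $i$.*

*Proof.* The vector $\bar h(\theta)=(\bar z,\bar v,\bar s,\bar c)$ satisfies

$$g_{ij}(\bar h(\theta);\theta)\le\bar s-2\sigma\mathbf 1\le\lambda\bar s-\sigma\mathbf 1.\tag{9}$$

(a) The feasible pairs $(h,e)$ form a polyhedral cone that is invariant under $e\mapsto-e$. This gives homogeneity, symmetry and subadditivity. Points of $X(0,\tilde s)$ have norm at most $\kappa_0\sqrt{\mathsf f}\|h\|_\infty$, so we can take $\kappa_1=1/(2\kappa_0\sqrt{\mathsf f})$.

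By (9), there is a point $a_0$ with $Fa_0\le\bar s-\sigma\mathbf 1$. If $\|F\|\|e\|\le2\sigma$, the points $a_0\pm e/2$ show that $e\in H(\bar h(\theta))$. Hence we can take $\kappa_2=R_0\|F\|/(2\sigma)$.

(b) For some constant $L_0>0$, we have $g_{ij}(h;\theta')\le g_{ij}(h;\theta)+L_0\|\theta'-\theta\|\|h\|_\infty\mathbf 1$. If $h\in\mathcal K(\theta)$, then (9) gives

$$h':=h+\sigma^{-1}L_0\|\theta'-\theta\|\|h\|_\infty\,\bar h(\theta')\in\mathcal K(\theta').$$

Since $\bar s\ge0$, we have $H(h)\subseteq H(h')$. Take $\kappa_3=L_0R_0/\sigma$.

(c) The input bound is immediate. With $a=\sum_j\pi_j^aV_j\tilde s$, put

$$a^+=A_i(\tilde z+a)+B_i\Big(\tilde v+\sum_j\pi_j^a\tilde c_j\Big)-\tilde z,$$

and define $b^+$ likewise. Averaging the inequalities in $\mathcal K(\theta)$ gives $Fa^+\le\lambda\tilde s$ and $Fb^+\le\lambda\tilde s$. Finally, $a^+-b^+=A_ie+B_iu^{\mathrm e}$. ∎

We denote distance in $\|\cdot\|_\theta$ by $\mathrm{dist}_\theta$, and set

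$$\mu:=\frac{\min\{\lambda_{\min}(Q),\lambda_{\min}(Q_2)\}}{\kappa_2^2(2+\kappa_0^2)}.$$

With a point $\xi=z_0+\sum_j\pi_jV_js$ of $X(z_0,s)$, where $\pi\in\Delta_{\mathsf v}$, we associate the input

$$u^{\mathrm c}:=v_0+\sum_j\pi_jc_j.\tag{10}$$

**Proposition 2.** *Let $\theta,\theta'\in\mathcal P$, $y,y'\in\mathcal Y$, $\mathbf x\in\mathbb X(\theta)$ and $\xi\in X(z_0,s)$. Let $\varepsilon\ge0$ be the largest violation of (4a) and (6a) by $\mathbf x$ at $\theta'$, and let $\delta=\|\theta'-\theta\|+\|y'-y\|$.*

*(a) $\mathbf x^+\in\mathbb X(\theta)$ and $J(\mathbf x^+,y)\le J(\mathbf x,y)$. Moreover, $A_i\xi+B_i(u^{\mathrm c}+u^{\mathrm p})\in X(z_1,s)$ for all $i$ and all $u^{\mathrm p}\in\beta\mathbb U$.*

*(b) $\mu\,\mathrm{dist}_{\theta'}(\xi,X_{\mathrm o}(\theta,y))^2\le J(\mathbf x,y)-r(\theta,y)$.*

*(c) $(1-\tau)\mathbf x+\tau\bar{\mathbf x}(\theta')\in\mathbb X(\theta')$ for $\tau=\varepsilon/(\varepsilon+\sigma)$.*

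*(d) For a constant $L$ independent of $(N,\gamma,P)$,*

$$\varepsilon\le L\|\theta'-\theta\|,\qquad |J(\mathbf x,y')-J(\mathbf x,y)|\le L\|y'-y\|,$$

$$|r(\theta',y')-r(\theta,y)|\le L\delta,\qquad\|\mathbf x_{\mathrm o}^{\mathrm r}(\theta',y')-\mathbf x^{\mathrm r}_{\mathrm o}(\theta,y)\|\le L\sqrt\delta .$$

*Proof.* (a) This is the shift argument of [1, 4]. Multiplying (6a) at $k=N$ by $\gamma$ and using $\gamma q\le q$ gives the last tube inequality for $\mathbf x^+$. Constraint (6b) and the bound $R$ follow by convexity. The cost changes by $-\|m_0\|_Q^2+m_N^\top(Q+\gamma^2P-P)m_N\le0$.

Adding (4a) to (6a) at $k=0$ and averaging over $j$ gives $F(A_i\xi+B_iu^{\mathrm c}-z_1)+d(\theta)\le s$. The inclusion follows from $FB_iu^{\mathrm p}\le d(\theta)$.

(b) First-order optimality in (5) gives

$$\ell(\mathbf x^{\mathrm r},y)-r(\theta,y)\ge\|\mathbf x^{\mathrm r}-\mathbf x^{\mathrm r}_{\mathrm o}\|_{Q_2}^2.\tag{11}$$

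By (3) and Cauchy–Schwarz, $\mathrm{dist}(\xi,X_{\mathrm o})^2\le(2+\kappa_0^2)(\|m_0\|^2+\|\mathbf x^{\mathrm r}-\mathbf x^{\mathrm r}_{\mathrm o}\|^2)$. Now apply Proposition 1(a).

(c) The residuals of (4a) and (6a) are at most $(1-\tau)\varepsilon-\tau\sigma=0$. The other constraints are convex and independent of $\theta$.

(d) The first two bounds hold because $\|\mathbf x\|_\infty\le R$, $d$ is Lipschitz and $\mathcal Y$ is bounded. Applying (c) to the constant plan at $\mathbf x_{\mathrm o}^{\mathrm r}(\theta,y)$ gives a point $\mathbf x^{\mathrm r\prime}$ that satisfies (4) at $\theta'$ and lies within $O(\delta)$ of $\mathbf x_{\mathrm o}^{\mathrm r}(\theta,y)$. Hence

$$r(\theta',y')\le\ell(\mathbf x^{\mathrm r\prime},y')\le r(\theta,y)+O(\delta).$$

Exchanging $(\theta,y)$ and $(\theta',y')$ proves the third bound. It follows that $\ell(\mathbf x^{\mathrm r\prime},y')-r(\theta',y')=O(\delta)$. Since $\delta$ is bounded, (11) gives the last bound. ∎

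The last estimate is an instance of the classical Hölder continuity of projections [13].

Let $\bar\lambda:=(1+\lambda)/2$, and choose $\eta,\nu>0$ with

$$2\eta\mathbf 1\le\beta\epsilon^u,\qquad \nu<\mu(1-\bar\lambda^2).\tag{12}$$

We replace (7) by

$$\begin{aligned}\min_{\mathbf x,h,e,\alpha}\ &J(\mathbf x,y^{\mathrm r})+\nu\alpha^2\\ \text{s.t. }\ &\mathbf x\in\mathbb X(\hat\theta),\quad \hat x-e\in X(z_0,s),\\ &h\in\mathcal K(\hat\theta),\quad e\in H(h),\quad \|h\|_\infty\le\alpha\le\eta .\end{aligned}\tag{13}$$

Writing $e=a-b$ shows that (13) is again a single convex QP, and the number of added variables does not depend on $N$. Every feasible plan of (7) with $\|\mathbf x\|_\infty\le R$ is feasible in (13), with $(h,e,\alpha)=0$.

Let $(\mathbf x_t^*,h_t,e_t,\alpha_t)$ be any optimizer at time $t$, so that $\alpha_t=\|h_t\|_\infty=\|e_t\|_{\hat\theta_t}$. We apply

$$u_t=u^{\mathrm c}_t+u^{\mathrm e}_t+u^{\mathrm p}_t,\tag{14}$$

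where $u_t^{\mathrm c}$ is given by (10) at $\xi_t=\hat x_t-e_t$, and $u_t^{\mathrm e}$ by (8). The exploring input is any $u_t^{\mathrm p}\in\beta\mathbb U$ for which $u_t\in\mathbb U$. By Proposition 1(c), this includes every choice with

$$|u_t^{\mathrm p}|\le\beta\epsilon^u-2\alpha_t\mathbf 1.\tag{15}$$

### 4.3 Recursive feasibility and stability

We measure an estimator update by two residuals. The first, $\varepsilon_t\ge0$, is the largest violation of (4a) and (6a) by $\mathbf x_t^{*+}$ at $\hat\theta_{t+1}$. The second is

$$w_t:=\big[\mathrm{dist}_{\hat\theta_{t+1}}(\hat x_{t+1},X(z_1^*,s^*))-\bar\lambda\alpha_t\big]_+ .$$

Besides $\Theta_t$, now built from the optimal plan of (13), we consider the polyhedron

$$\Theta_t':=\{(x,\theta):\ x\in X(z_1^*,s^*)\oplus H(\lambda h_t),\ \ \mathbf x_t^{*+}\in\mathbb X(\theta),\ \ h_t\in\mathcal K(\theta)\}.$$

**Lemma 1.** *Suppose (13) is feasible at time $t$ and (14) is applied.*

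*(a) The prediction $(f(\hat x_t,u_t,\hat\theta_t),\hat\theta_t)$ belongs to $\Theta_t'$.*

*(b) If $\hat\zeta_{t+1}\in\Theta_t\cup\Theta_t'$, then $\varepsilon_t=w_t=0$.*

*(c) We always have $\varepsilon_t\le L\|\hat\theta_{t+1}-\hat\theta_t\|$. If $\kappa_3\|\hat\theta_{t+1}-\hat\theta_t\|\le\bar\lambda-\lambda$, then also $w_t\le\kappa_2n_t$.*

*Proof.* By Propositions 2(a) and 1(c),

$$A_i\hat x_t+B_iu_t=\big(A_i\xi_t+B_i(u_t^{\mathrm c}+u_t^{\mathrm p})\big)+\big(A_ie_t+B_iu_t^{\mathrm e}\big)\in X(z_1^*,s^*)\oplus H(\lambda h_t).$$

Averaging with the weights $p_i(\hat x_t,u_t)$ proves (a).

If $h_t\in\mathcal K(\theta)$, every $e\in H(\lambda h_t)$ satisfies $\|e\|_\theta\le\lambda\alpha_t$. Together with the definitions, this proves (b).

The first claim in (c) is Proposition 2(d). For the second, Proposition 1(b) gives $\|e\|_{\hat\theta_{t+1}}\le\bar\lambda\alpha_t$ on $H(\lambda h_t)$, and we conclude with (a) and the triangle inequality. ∎

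Denote the optimal value of (13) at time $t$ by $\mathcal C_t$, and let

$$r_t:=r(\hat\theta_t,y_t^{\mathrm r}),\qquad X_{\mathrm o,t}:=X_{\mathrm o}(\hat\theta_t,y_t^{\mathrm r}),\qquad\mathcal L_t:=\mathcal C_t-r_t\ge0 .$$

Let $\Lambda$ bound the diameter of $\bigcup\{X(z,s):s\in\mathcal E,\ \|(z,s)\|_\infty\le R\}$ in all the norms $\|\cdot\|_\theta$, $\theta\in\mathcal P$. Let $\bar\ell$ bound $\ell$ for $\|\mathbf x^{\mathrm r}\|_\infty\le R$ and $y^{\mathrm r}\in\mathcal Y$. Define

$$\tau_0:=\tfrac{1-\bar\lambda}{2}\min\{1,\eta/\Lambda\},\qquad\rho_1:=1-\tau_0/2,$$

$$\bar\varepsilon_0:=\frac{(1-\bar\lambda)\eta}{2(1+\Lambda/\sigma)},\qquad K_1:=L+\bar\ell/\sigma+4\nu\eta(1+\Lambda/\sigma).$$

The next lemma is the central step. The offset $e$ contracts, which frees part of the allowance $\eta$. We use the freed part first to restore feasibility for the new model, and then to move the entire plan towards the optimal RCI set.

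**Lemma 2.** *If (13) is feasible at time $t$ and $\varepsilon_t+w_t\le\bar\varepsilon_0$, then it is feasible at time $t+1$, and*

$$\mathcal L_{t+1}\le\rho_1(\mathcal C_t-r_{t+1})+K_1\big(\varepsilon_t+w_t+\|y_{t+1}^{\mathrm r}-y_t^{\mathrm r}\|\big).\tag{16}$$

*Proof.* Write $\theta'=\hat\theta_{t+1}$. By definition of $w_t$, there is $\xi^+\in X(z_1^*,s^*)$ with

$$\|\hat x_{t+1}-\xi^+\|_{\theta'}\le\bar\lambda\alpha_t+w_t.\tag{17}$$

*Restoring feasibility.* Let $\tau=\varepsilon_t/(\varepsilon_t+\sigma)\le\varepsilon_t/\sigma$ and

$$(\mathbf x',\xi'):=(1-\tau)(\mathbf x_t^{*+},\xi^+)+\tau(\bar{\mathbf x}(\theta'),\bar z(\theta')).$$

By Proposition 2(a,c), $\mathbf x'\in\mathbb X(\theta')$. The point $\xi'$ lies in the first section of $\mathbf x'$, since the condition $F(\xi-z_0)\le s$ is jointly linear. Furthermore,

$$\alpha':=\|\hat x_{t+1}-\xi'\|_{\theta'}\le\bar\lambda\alpha_t+\chi,\qquad\chi:=w_t+\Lambda\varepsilon_t/\sigma\le(1-\bar\lambda)\eta/2.\tag{18}$$

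Put $G':=J(\mathbf x',y_{t+1}^{\mathrm r})-r_{t+1}\ge0$. Since $J$ is convex and nonnegative, Proposition 2(a,d) gives

$$G'+\nu\alpha_t^2\le\mathcal C_t-r_{t+1}+\bar\ell\varepsilon_t/\sigma+L\|y_{t+1}^{\mathrm r}-y_t^{\mathrm r}\|.\tag{19}$$

*Descent.* Let $\mathbf x_{\mathrm o}$ be the constant plan at the optimizer of (5) at time $t+1$. Let $\xi_{\mathrm o}\in X_{\mathrm o,t+1}$ be nearest to $\xi'$ in $\|\cdot\|_{\theta'}$. Consider

$$(\mathbf x'',\xi''):=(1-\tau_0)(\mathbf x',\xi')+\tau_0(\mathbf x_{\mathrm o},\xi_{\mathrm o}).$$

Again $\mathbf x''\in\mathbb X(\theta')$, and $\xi''$ lies in its first section. By Proposition 2(b), (18) and $\alpha_t\le\eta$,

$$\|\hat x_{t+1}-\xi''\|_{\theta'}\le\alpha'+\tau_0\min\{\Lambda,\sqrt{G'/\mu}\}\le\eta .$$

Hence (13) is feasible with the plan $\mathbf x''$, the offset $e=\hat x_{t+1}-\xi''$ and $\alpha=\|e\|_{\theta'}$. By convexity of $J$ and of the square,

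$$\begin{aligned}\mathcal L_{t+1}&\le(1-\tau_0)G'+\nu\big(\alpha'+\tau_0\sqrt{G'/\mu}\big)^2\\ &\le\Big(1-\tau_0+\frac{\nu\tau_0^2}{\mu(1-\bar\lambda)}\Big)G'+\frac{\nu\alpha'^2}{\bar\lambda}\ \le\ \rho_1G'+\frac{\nu\alpha'^2}{\bar\lambda},\end{aligned}$$

where the last step uses $\nu\le\mu$ and $\tau_0\le(1-\bar\lambda)/2$.

From (18), $\alpha'^2\le\bar\lambda^2\alpha_t^2+2\eta\chi$. Since $\frac12\le\bar\lambda\le\rho_1$, we obtain

$$\mathcal L_{t+1}\le\rho_1(G'+\nu\alpha_t^2)+4\nu\eta\chi .$$

Substituting (19) proves (16). ∎

For the main result, define

$$\mathcal V_t:=\sqrt{\mathcal L_t/\nu},\qquad\mathcal D_t:=\mathrm{dist}_{\hat\theta_t}(\hat x_t,X_{\mathrm o,t}),\qquad\omega_t:=\max_{x\in X_{\mathrm o,t}}\mathrm{dist}_{\hat\theta_{t+1}}(x,X_{\mathrm o,t+1}).$$

Thus $\omega_t$ measures how far the old target extends beyond the new one.

**Theorem 1.** *Let Assumption 1 and (12) hold. There are $\rho\in(0,1)$ and $\bar\varepsilon,\bar\delta,K>0$, independent of $(N,\gamma,P)$, and a further constant $\bar\kappa$, with the following property. Suppose (13) is feasible at $t=0$ and every update satisfies*

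$$\varepsilon_t+w_t\le\bar\varepsilon.\tag{20}$$

*Then (13) is feasible for all $t$, and the following hold for all references and exploring inputs.*

*(i) $(1+\nu/\mu)^{-1/2}\,\mathcal D_t\le\mathcal V_t\le\bar\kappa\,\mathcal D_t$.*

*(ii) For all $t$,*

$$\mathcal V_{t+1}\le\rho\,\mathcal V_t+\omega_t+w_t+K[\delta_t-\bar\delta]_+ .\tag{21}$$

*(iii) For all $T\ge1$,*

$$\sum_{t=1}^T\mathcal L_t\le K\Big(\mathcal C_0+\sum_{t=0}^{T-1}\big(\varepsilon_t+w_t+\|y^{\mathrm r}_{t+1}-y^{\mathrm r}_t\|\big)\Big).\tag{22}$$

*Proof.* Set

$$\rho:=\max\Big\{\sqrt{\bar\lambda^2+\nu/\mu},\ \rho_1^{1/4}\Big\},\qquad K_2:=\frac{L+K_1(L+1)}{\nu},\qquad\bar\delta:=\frac{(1-\rho^2)\eta^2}{2K_2},$$

$$\bar\varepsilon:=\min\{\bar\varepsilon_0,\bar\delta\},\qquad K:=\max\Big\{\frac{K_2}{2\eta},\frac{1+K_1}{1-\rho_1}\Big\}.$$

Then $\rho<1$ by (12), and feasibility follows from Lemma 2. Write $\mathcal L_t=G_t+\nu\alpha_t^2$, where $G_t=J(\mathbf x_t^*,y_t^{\mathrm r})-r_t$.

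(i) Proposition 2(b) and Cauchy–Schwarz give

$$\mathcal D_t\le\alpha_t+\sqrt{G_t/\mu}\le\sqrt{1+\nu/\mu}\;\mathcal V_t.$$

If $\mathcal D_t\le\eta$, the constant plan at $\mathbf x^{\mathrm r}_{\mathrm o}$ is feasible in (13) with $\alpha=\mathcal D_t$. Hence

$$\mathcal D_t\le\eta\ \Rightarrow\ \mathcal V_t\le\mathcal D_t.\tag{23}$$

The constraints of (13) give a uniform bound $\mathcal V_t\le\mathcal V_{\max}$, so we can take $\bar\kappa=\max\{1,\mathcal V_{\max}/\eta\}$.

(ii) Let $S:=\rho\mathcal V_t+\omega_t+w_t$, and take $\xi^+$ as in (17). Proposition 2(a,b), applied to the shifted plan at $(\hat\theta_t,y^{\mathrm r}_t)$, gives $\mathrm{dist}_{\hat\theta_{t+1}}(\xi^+,X_{\mathrm o,t})\le\sqrt{G_t/\mu}$. Therefore

$$\mathcal D_{t+1}\le\bar\lambda\alpha_t+\sqrt{G_t/\mu}+\omega_t+w_t\le\sqrt{\bar\lambda^2+\nu/\mu}\;\mathcal V_t+\omega_t+w_t\le S.$$

If $S\le\eta$, then (23) proves (21).

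Suppose that $S>\eta$. Inserting $r_t-r_{t+1}\le L\delta_t$ and $\varepsilon_t\le L\delta_t$ into (16) gives

$$\mathcal V_{t+1}^2\le\rho_1\mathcal V_t^2+K_2(\delta_t+w_t).$$

Moreover,

$$\rho_1\mathcal V_t^2\le\rho^4\mathcal V_t^2\le\rho^2S^2\le S^2-(1-\rho^2)\eta^2=S^2-2K_2\bar\delta .$$

Since $w_t\le\bar\delta$, we conclude that

$$\mathcal V_{t+1}^2\le S^2+K_2[\delta_t-\bar\delta]_+\le\Big(S+\frac{K_2}{2\eta}[\delta_t-\bar\delta]_+\Big)^2 .$$

(iii) Substituting $\mathcal C_t-r_{t+1}=\mathcal C_t-\mathcal C_{t+1}+\mathcal L_{t+1}$ into (16) gives

$$(1-\rho_1)\mathcal L_{t+1}\le\rho_1(\mathcal C_t-\mathcal C_{t+1})+K_1\big(\varepsilon_t+w_t+\|y_{t+1}^{\mathrm r}-y_t^{\mathrm r}\|\big).$$

Summing and using $\mathcal C_T\ge0$ proves (22). ∎

By Lemma 1, condition (20) holds for every update in $\Theta_t\cup\Theta_t'$, however large. It also holds for every update satisfying

$$n_t+\|\hat\theta_{t+1}-\hat\theta_t\|\le\varrho:=\min\Big\{\frac{\bar\lambda-\lambda}{\kappa_3},\ \frac{\bar\varepsilon}{L+\kappa_2}\Big\}.\tag{24}$$

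The radius $\varrho$ does not shrink with time. Within $\mathcal P$, this removes the obstruction of Remark 2.

**Remark 3.** The term $\omega_t$ in (21) is necessary. If $\mathcal V_t=0$, then $X(z_1^*,s^*)=X_{\mathrm o,t}$, and every $\hat x_{t+1}$ in this set has $w_t=0$. The worst such point gives $\mathcal D_{t+1}=\omega_t$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for a suitable constant $K'$.*

*(a) The closed loop is exponentially ISS with respect to $X_{\mathrm o,t}$, with*

$$\mathcal V_{t+1}\le\rho\mathcal V_t+K'\sqrt{\delta_t}+w_t,\qquad\mathcal L_{t+1}\le\rho\mathcal L_t+K'(\delta_t+w_t^2).$$

*(b) If LICQ holds at the optimizer of (5) throughout $\mathcal P\times\mathcal Y$, then*

$$\mathcal V_{t+1}\le\rho\mathcal V_t+K'\delta_t+w_t,\qquad\mathcal L_{t+1}\le\rho\mathcal L_t+K'(\delta_t^2+w_t^2).$$

*(c) If the reference is constant and $\hat\zeta_{t+1}\in\Theta_t\cup\Theta_t'$ for all $t$, then*

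$$\sum_{t\ge1}\mathcal D_t^2\le(\nu^{-1}+\mu^{-1})K\mathcal C_0,$$

*whatever the parameter increments are. Both $\mathcal L_t$ and $\mathcal D_t$ tend to zero.*

*Proof.* By (3), $\omega_t\le\kappa_2(1+\kappa_0)\|\mathbf x^{\mathrm r}_{\mathrm o,t+1}-\mathbf x^{\mathrm r}_{\mathrm o,t}\|$. Since $\delta_t$ is bounded, the first inequality in (a) follows from (21) and Proposition 2(d).

For (b), the optimizer of a strongly convex QP is locally Lipschitz in the problem data wherever LICQ holds at the optimizer [14]. The data of (5) are Lipschitz in $(\theta,y^{\mathrm r})$, so compactness gives $\omega_t=O(\delta_t)$.

In both cases, the bound on $\mathcal L_{t+1}$ follows from $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. Part (c) follows from Lemma 1(b) and Theorem 1(i,iii). ∎

### 4.4 Active exploration

Any exploration criterion can be maximized over the box (15). This box loses at most $2\eta$ of the amplitude available in [1], and $\eta$ can be chosen arbitrarily small, at the price of a slower guaranteed rate and a smaller radius $\varrho$. Since $\alpha_t\le\mathcal V_t$, the full amplitude is recovered as the loop converges.

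Some use of the exploration budget is necessary. Consider $x^+=2x+u$ with $C=1$, $\mathbb U=\mathbb Y=[-1,1]$, $\beta<1/3$, $y^{\mathrm r}=0$ and $Q_2=\mathbf I$. Then $X_{\mathrm o}=[-\beta,\beta]$. The larger interval $[2\beta-1,1-2\beta]$ is also RCI, so (7) is feasible at $x=1-2\beta$. For $u^{\mathrm p}\equiv\beta$, no tracking input in $(1-\beta)\mathbb U$ brings the state below this value.

Because $C\xi_t\in\mathbb Y$, the model output satisfies

$$\mathrm{dist}(C\hat x_t,\mathbb Y)\le\|C\|\min\{\eta,\mathcal V_t\}/\kappa_1 .$$

Updates in $\Theta_t$ give $C\hat x_{t+1}\in\mathbb Y$, as in [1]. For a fixed model, the output constraint can also be met exactly without projecting the state or tightening $\mathbb Y$.

**Proposition 3.** *Let $\mathbb Y$ be polyhedral, $\hat\theta_t\equiv\theta$ and $\hat x_{t+1}=f(\hat x_t,u_t,\theta)$. Let $\hat x_0\in\mathcal F:=\bigcup_{\mathbf x\in\mathbb X(\theta)}X(z_0,s)$. There is a constant $L_\theta\ge0$, which may depend on $N$ but not on $(\eta,\nu)$, with the following property. If (12) holds and*

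$$(2+L_\theta)\eta\mathbf 1\le\beta\epsilon^u,\qquad|u_t^{\mathrm p}|\le\beta\epsilon^u-(2+L_\theta)\alpha_t\mathbf 1\quad\forall t,$$

*then $u_t\in\mathbb U$ and $C\hat x_t\in\mathbb Y$ for all $t$. For a constant reference, also $\mathcal V_t\le\rho^t\mathcal V_0$.*

*Proof.* Lemma 1 gives $\varepsilon_t=w_t=0$, so feasibility and the decay estimate follow from Theorem 1. The input constraint follows from (15).

The set $\mathcal F$ is a projection of a polytope, and $C\mathcal F\subseteq\mathbb Y$. Hence

$$\mathcal G:=\{(x,u):(A_ix+B_iu)\oplus\beta B_i\mathbb U\subseteq\mathcal F\ \ \forall i\}$$

is a polyhedron, say $\{(x,u):M_xx+M_uu\le b\}$. By Proposition 2(a), it contains $(\xi_t,u_t^{\mathrm c})$, and its section at every $x\in\mathcal F$ is nonempty.

Hoffman's bound [15] states that the distance from a point to a nonempty set $\{u:M_uu\le b'\}$ is at most a constant, depending only on $M_u$, times the constraint violation at that point. So if $\hat x_t\in\mathcal F$, there is $u'$ with $(\hat x_t,u')\in\mathcal G$ and $\|u'-u_t^{\mathrm c}\|_\infty\le L_\theta\|\hat x_t-\xi_t\|_\theta=L_\theta\alpha_t$. Then $u_t-u'\in\beta\mathbb U$, and therefore $\hat x_{t+1}\in\mathcal F$. Induction completes the proof. ∎

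### 4.5 Convergence of the plant

Convergence of the constrained estimator is left open in [1], and Remark 2 shows that it can fail from arbitrarily accurate initial estimates. Condition (24) yields a local positive result for noise-free plants in the model class.

**Corollary 2.** *Let the plant be (2) with parameter $\theta^\circ\in\mathcal P$ and state $x_t$, and write $\zeta_t=(x_t,\theta^\circ)$. Let (12) hold, the reference be constant, and (13) be feasible at $t=0$. There is $\bar e>0$ such that the following hold.*

*(a) If the estimator keeps $\hat\theta_t\in\mathcal P$ and $\|\hat\zeta_t-\zeta_t\|\le\bar e$, then (24) always holds. If its error also tends to zero (exponentially), then $\mathrm{dist}(x_t,X_{\mathrm o}(\theta^\circ,y^{\mathrm r}))$ tends to zero (exponentially).*

*(b) Let $f$ be real analytic, and let $Z\subseteq\mathbb R^{n_x}\times\mathcal P$ be a closed ball containing $\zeta_0$. Let $Z_t\subseteq Z$ consist of the initial pairs that reproduce $y_0,\dots,y_t$ under the applied inputs. Suppose that, for all inputs in $\mathbb U$ and all $t$, the trajectory from any $\zeta_0'\in Z_t$ satisfies*

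$$\|\zeta_t'-\zeta_t\|\le K_{\mathrm d}\|\zeta_0'-\zeta_0\|,\tag{25}$$

*where $K_{\mathrm d}\,\mathrm{diam}\,Z\le\bar e$. Let the estimator simulate the model from a point of $Z_t$, replacing that point only when it leaves $Z_t$. Then there is a finite $T$ such that $\hat\theta_t=\hat\theta_T$ and $y_t=C\hat x_t$ for $t\ge T$, and $y_t$ converges exponentially to $CX_{\mathrm o}(\hat\theta_T,y^{\mathrm r})\subseteq\mathbb Y$.*

*Proof.* (a) Feasible estimates and inputs are uniformly bounded. Let $L_f$ be a Lipschitz constant of $f$ in $(x,\theta)$ within unit distance of them, and let $E_t=\|\hat\zeta_t-\zeta_t\|$. If (13) is feasible at time $t$ and $E_t\le1$, then

$$n_t+\|\hat\theta_{t+1}-\hat\theta_t\|\le2E_{t+1}+(1+L_f)E_t .$$

Taking $\bar e=\min\{1,\varrho/(3+L_f)\}$ gives (24) and feasibility by induction. If $E_t\to0$ (exponentially), so do $\delta_t$ and $w_t\le\kappa_2n_t$, and hence so does $\mathcal V_t$, by Corollary 1(a). By (3) and Proposition 2(d),

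$$\mathrm{dist}(x_t,X_{\mathrm o}(\theta^\circ,y^{\mathrm r}))\le E_t+\mathcal D_t/\kappa_1+(1+\kappa_0)L\sqrt{E_t},$$

which proves the claim.

(b) Each $Z_t$ contains $\zeta_0$, and (25) gives $E_t\le\bar e$. The loop is thus defined for all time. For the realized inputs, $Z_t$ is the common zero set in $Z$ of the components of the analytic maps $\zeta_0'\mapsto Cx_k'-y_k$, $k\le t$.

The ring of germs of real analytic functions along a compact semianalytic set, such as $Z$, is Noetherian [16]. The increasing ideals generated by these components therefore stabilize, so $Z_t=Z_T$ for all $t\ge T$ and some $T$. No replacement occurs after $T$. Thus $y_t=C\hat x_t$ and $\delta_t=\omega_t=w_t=0$ for $t\ge T$, and (21) applies. ∎

Part (b) requires no persistence of excitation, although its estimator solves a nonconvex problem. The swish networks used in [1] are analytic, and the detectability condition (25) holds with $K_{\mathrm d}=1$ when $C=\mathbf I$. Noetherian arguments of this kind are classical in observability theory [17].

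## 5 Examples

Both examples are solved in closed form, and the scheduling network is fixed but arbitrary.

### 5.1 Stalling of the original scheme

**Proposition 4.** *There is a scalar model with stable, controllable vertex systems, for which (5) satisfies LICQ, with the following property. For every $(N,\gamma,Q,P)$, the scheme based on (7) and $\Theta_t$ has a trajectory with exact and constant estimates along which $\mathrm{dist}(\hat x_t,X_{\mathrm o})=6/97$ for all $t$.*

*Proof.* Take $A_{1,2}=\pm\frac14$, $B_{1,2}=C=1$, $F=[1\ {-1}]^\top$ and $\mathcal E=\{s\ge0\}$, so that the vertices are $z+s_1$ and $z-s_2$. Let $\mathbb U=[-4,4]$, $\beta=\frac14$, $\mathbb Y=[-10,10]$, $y^{\mathrm r}=9$, $Q_1=\frac12$ and $Q_2=\mathbf I$.

Write $\mathbf x^{\mathrm r}=(z,v,s_1,s_2,c_1,c_2,q_1,q_2)$. Then $\ell=(9-z)^2+\|\mathbf x^{\mathrm r}\|^2$, and (4a) includes

$$\begin{aligned}\Gamma_1&:=v+c_1+1+q_1-\tfrac34(z+s_1)\le0,\\ \Gamma_2&:=\tfrac14(z+s_1)+z-s_2+1+q_2-v-c_1\le0,\\ \Gamma_3&:=\tfrac54(z-s_2)+1+q_2-v-c_2\le0.\end{aligned}$$

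Consider (7) at $\hat x=0$. The initial constraint gives $z-s_2\le|z_0-z|$. Adding the two rows of (6a) at $k=0$, each with its worst index $i$, gives $|z_0-z|\le2(q_1+q_2)$. Every feasible plan thus satisfies

$$\Gamma_4:=z-s_2-2(q_1+q_2)\le0 .$$

At $\mathbf x^\dagger=(\frac{13}4,1,\frac34,\frac{13}4,1,0,0,0)$, all four functions $\Gamma_l$ vanish, and

$$\nabla\big(\tfrac12\ell+2\Gamma_1+3\Gamma_2+\tfrac14\Gamma_4\big)=\big(0,0,0,0,0,0,\tfrac32,\tfrac52\big).$$

Hence $\mathbf x^\dagger$ uniquely minimizes $\ell$ subject to $\Gamma_1,\Gamma_2,\Gamma_4\le0$ and $q\ge0$. It also satisfies (4) and describes the interval $[0,4]$. Since $J\ge\ell$, its constant plan is the unique optimizer of (7).

The tracking input at $\hat x=0$ is $v+c_2=1$. With $u_t^{\mathrm p}\equiv-1\in\beta\mathbb U$, the applied input is zero and the plant remains at the origin. The exact estimate belongs to $\Theta_t$, and is the one returned by an EKF, since the innovation vanishes.

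On the other hand,

$$\mathbf x_{\mathrm o}^{\mathrm r}=\mathbf x^\dagger+\tfrac1{194}(9,11,15,-3,7,4,0,0).$$

Indeed, this point satisfies (4), and its active constraints are $\Gamma_1,\Gamma_2,\Gamma_3\le0$ and $q\ge0$. The optimality conditions for $\ell/2$ hold with multipliers $(2,3,0)+\frac1{388}(67,81,8)$ on the $\Gamma_l$ and positive multipliers on $q\ge0$. The five active gradients are independent, as the coordinates $(s_1,s_2,c_2,q_1,q_2)$ show. Thus LICQ holds and $X_{\mathrm o}=[\frac6{97},\frac{400}{97}]$. ∎

Along this trajectory, (1) holds with $m_0=0$, yet the closed loop is not ISS with respect to $X_{\mathrm o}$. The conclusion of the theorem in [1] therefore requires a modified controller or further hypotheses. The example satisfies Assumption 1, so the scheme (13)–(14) converges exponentially on it.

### 5.2 Sharpness of the gain

Optimizers of QPs need not be Lipschitz without LICQ [18]. We show that this occurs in (5), and that feedback cannot compensate for it.

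**Proposition 5.** *There is a family of models satisfying Assumption 1, with a constant reference, that has the following property. Consider any causal controller that selects $\bar u_t\in\mathbb U$, to which any $u_t^{\mathrm p}\in\beta\mathbb U$ with $u_t=\bar u_t+u_t^{\mathrm p}\in\mathbb U$ may be added. For every $\delta\in(0,\frac18]$, there are exploring inputs and parameters with $\|\hat\theta_{t+1}-\hat\theta_t\|\le\delta$ such that $\hat x_{t+1}=f(\hat x_t,u_t,\hat\theta_t)$ satisfies*

$$\mathrm{dist}(\hat x_t,X_{\mathrm o,t})\ge\tfrac12\sqrt\delta\qquad\forall t\ge1 .$$

*Proof.* Take $n_x=n_u=2$, $C=\mathbf I$, $F=[\mathbf I\ {-\mathbf I}]^\top$, $\mathsf v=4$ and $\mathcal E=\{s\ge0\}$. Let $\mathbb U=[-8,8]^2$, $\beta=\frac14$, $\mathbb Y=[-10,10]^2$ and $y^{\mathrm r}=(5,0)$. Choose $Q_1=\frac14\mathbf I$ and $Q_2=\mathrm{blkdiag}(\mathbf I,2\mathbf I,\frac12\mathbf I,\frac12\mathbf I,\mathbf I)$, with blocks corresponding to $(z,v,s,c,q)$. The models are

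$$A_{1,2}=0,\qquad B_{1,2}=\mathbf I\pm\phi\begin{bmatrix}k&-1\\0&0\end{bmatrix},\qquad|k|\le\phi\le\tfrac14 .$$

Then $d=(d_1,2,d_1,2)$ with $d_1=2(1+\phi|k|+\phi)\in[2,3]$. Assumption 1 holds with $(z,v,c)=0$, $s=4\cdot\mathbf 1$ and $q=\mathbf 1$.

We solve (5) without the input and output constraints, and check these afterwards. Clearly $q=0$ is optimal. The problem is invariant under permutations of the $c_j$, so they coincide at the optimizer. With $u=v+c_j$ and $s=(s^+,s^-)$, (4a) reads

$$s^\pm\ge\psi(u)\pm(u-z),\qquad\psi(u):=(d_1+\phi|ku_1-u_2|,\ 2).$$

Minimizing over $(v,c,s)$ leaves a convex function of $(z,u)$. On the open set where $|u-z|<\psi(u)$, it equals

$$\|y^{\mathrm r}-z\|^2+\|z\|^2+\|u\|^2+\|u-z\|^2+\|\psi(u)\|^2 .$$

This expression is minimized over $z$ by $z=(y^{\mathrm r}+u)/3$, which leaves $\frac53\|u-(1,0)\|^2+\|\psi(u)\|^2$ plus a constant.

At $u=(1,k)/(1+k^2)$, the first term has gradient $-\frac{10k}{3(1+k^2)}(k,-1)$, and the second has subdifferential $2d_1\phi\,[-1,1]\cdot(k,-1)$. Since $2d_1\phi\ge4|k|$, this $u$ is optimal. It satisfies $|u-z|<\psi(u)$ and the omitted constraints, so by convexity it solves (5). The second coordinate of $X_{\mathrm o}$ therefore ranges over

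$$\frac{k}{1+k^2}+[-2,2].$$

Choose $\phi$ with $2\sqrt2\,\phi^2=\delta$, and let $\theta^\pm$ correspond to $k=\pm\phi$, so that $\|\theta^+-\theta^-\|=\delta$. Start from $\hat\theta_0=\theta^+$.

The second state equals the previous second input. If $\bar u_{t,2}\ge0$, select $u_t^{\mathrm p}=(0,[2-\bar u_{t,2}]_+)$ and $\hat\theta_{t+1}=\theta^-$, which gives $\hat x_{t+1,2}\ge2$. Otherwise make the symmetric choice with $\theta^+$. In both cases, the distance is at least $\phi/(1+\phi^2)\ge\frac12\sqrt\delta$. ∎

For $\delta\le\varrho$, these updates satisfy (24). Hence the exponent $1/2$ in Corollary 1(a) is optimal, and Corollary 1(b) fails if LICQ is simply omitted.

## 6 Conclusions

Relaxing the initial constraint of the dual MPC scheme in [1] prevents stalling, while retaining a single QP and the same optimal RCI set. Under Assumption 1 and the update condition (20), the scheme is recursively feasible and exponentially ISS (Theorem 1). Its gain has the optimal square-root order in general and is linear under LICQ. Under the original estimator constraint and a constant reference, the state estimate converges to the moving optimal RCI set regardless of the parameter increments (Corollary 1).

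The guarantees for the plant are local and assume noise-free data from the model class. Exact satisfaction of the plant output constraints under model mismatch remains open.
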